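# Bounded Elasticities Can Be Estimated Consistently With More Goods Than Observations When Log Prices Are Strongly Log-Concave

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the demands for $N$ goods and their matrix of price elasticities be estimated from $n$ independent observations when $N$ far exceeds $n$ and no functional form, sparsity, or separability is imposed? We show that they can, in mean square, under two restrictions. First, each good's elasticities have a bounded absolute sum and bounded derivatives. The bound on the sum follows from homogeneity when goods are substitutes and own-price elasticities are bounded. Second, the unknown distribution of log prices is strongly log-concave up to increasing Lipschitz transformations of each price, and each price has some variation of its own.

With exogenous prices and a bounded number of common price factors, uniformly consistent estimation is possible if and only if $n/\ln N\to\infty$. With an unrestricted number of factors it is possible if and only if $\ln n/\ln\ln N\to\infty$. The same sample sizes suffice with endogenous prices, given instruments that are complete uniformly in $N$ and a restriction on how they pass through to prices. We verify uniform completeness for a nonparametric class of first stages with normal shocks.

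## 1. Introduction and Main Results

Let $x$ be the $N$-vector of log prices facing a firm with given output, or of log income-normalized prices facing a consumer, where $N\ge3$. Write $f_i(x)$ for the log of the demand for good $i$ and

$$\eta_{ij}(x)=(\partial/\partial x_j)f_i(x)$$

for the price elasticities. Shares are denoted by $s_j$ and elasticities of substitution by $\sigma_{ij}$.

El Badawi, Gallant, and Souza (1982) showed that a bound on derivatives can replace a functional form in the estimation of these quantities. Their compactness argument holds $N$ fixed. So does the later theory of sieves, from Newey and Powell (2003) to Chen, Christensen, and Kankanala (2025). Work that lets $N$ exceed $n$ imposes further structure, such as the approximate sparsity of Chernozhukov, Hausman, and Newey (2019). We ask whether bounds on the elasticities can take the place of that structure.

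Throughout, $b\ge1$ is a constant that does not depend on $N$ or $n$.

**Assumption 1.** The observations $(y_t,x_t,w_t)$, $t=1,\dots,n$, are independent and identically distributed, with

$$y_{it}=f_i(x_t)+e_{it},\qquad E(e_{it}\mid w_t)=0,\qquad Ee_{it}^2\le b^2 .$$

Here $w_t$ is an $N$-vector of instruments. Prices are *exogenous* if $w_t=x_t$. The law of $x_t$ is denoted by $\mu$.

**Assumption 2.** Each $f_i$ is twice continuously differentiable on an open convex set containing all points within sup-norm distance $1/b$ of the support of $\mu$. On that set,

$$\sum_{j=1}^N|\eta_{ij}(x)|\le b,\qquad |(\partial/\partial x_j)\eta_{ij}(x)|\le b\quad\text{for all }j .$$

The bound on the sum comes from price theory. For a firm, $\eta_{ij}=s_j\sigma_{ij}$, and homogeneity gives $\sum_j\eta_{ij}=0$. The absolute sum is therefore twice the sum of the positive terms, and also twice the absolute sum of the negative terms.

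- If all inputs are substitutes, it equals $2|\eta_{ii}|$.
- If $\eta_{ii}\ge-a$ and $\sigma_{ij}\ge-a$ for $j\ne i$, it is at most $4a$.
- If $\sigma_{ij}\le a$ for $j\ne i$, it is at most $2a$, because $\eta_{ii}\le0$.

For a consumer, apply these bounds to the compensated elasticities and add the absolute income elasticity. In every case, each demand may depend on all $N$ prices, with interactions of every order.

The word *Lipschitz*, applied to a function of prices or instruments, will refer to the norm $\max_j|x_j|$. Thus $f_i$ has Lipschitz constant $b$, and we extend it to $R^N$ with the same constant.

**Definition.** A law on $R^N$ is *regular with at most $r$ factors*, $r\ge1$, if it is the law of

$$x_j=\psi_j(v_j'z),\qquad j=1,\dots,N,$$

where:

- $z$ has a density $e^{-V}$ on some $R^d$, with $V(z)-|z|^2/2$ convex and the value $+\infty$ permitted;
- $|v_j|\le1$, and the matrix $(v_i'v_j)$ has at most $r$ eigenvalues larger than $r$;
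- each $\psi_j$ is strictly increasing with Lipschitz constant $b$.

The choice $r=N$ leaves the number of factors unrestricted. Every normal law with variances at most $b^2$ is then regular, and it remains so after truncation to a convex set or reweighting by any log-concave function. The uniform law on the unit cube is regular with $r=1$.

**Assumption 3.** The law $\mu$ is regular with at most $r$ factors. Translating any one coordinate by $h>0$ changes $\mu$ by at most $bh$ in total variation.

The second sentence requires that no price be nearly determined by the others. For a normal law it amounts to a lower bound on conditional variances. Nothing about $V$, the $v_j$, or the $\psi_j$ is taken as known.

A *box of order $m$* is a set $\{x:x_j\le c_j\text{ for }j\in S\}$ with $|S|\le m$. The whole space is a box. For $B\ge e$, let $\mathcal G(B)$ consist of the finite sums

$$g=\sum_A\theta_A1_A,\qquad \sum_A|\theta_A|\le B,$$

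over boxes of order $\ln B$. This is the sieve of Benkeser and van der Laan (2016) with a cap on the order. Put

$$\nu=n/\ln N,\qquad L=2+\min(r,\ln N).$$

When prices are exogenous we take $B=\nu^{1/8}$ and $\hat f_i=\bar y_i+\hat g_i$, where $\hat g_i$ is a least squares fit to $y_{it}-\bar y_i$ over $\mathcal G(B)$.¹ Elasticities are estimated by difference quotients of $\hat f_i$, of which only the largest are retained; see Lemma 5.

Write $\|\cdot\|$ for the $L^2$ norm under the relevant law, here $\mu$, and let $N$ depend on $n$. We call the system *estimable* over a class of models if there are estimators with

$$\max_i E\Big[\|\hat f_i-f_i\|^2+\sum_{j=1}^N\|\hat\eta_{ij}-\eta_{ij}\|^2\Big]\to0$$

uniformly over the class as $n\to\infty$. The errors in a row of the elasticity matrix are summed, not averaged. Estimators may use the constants that define the class, but not $\mu$. The letter $C$ denotes constants depending only on $b$.

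**Theorem 1.** *Consider the models with exogenous prices that satisfy Assumptions 1 through 3.*

*(i) If $\nu\ge e^8$, the least squares estimator satisfies*

$$\max_iE\|\hat f_i-f_i\|^2\le C\Big(\frac{\ln L}{\ln\nu}\Big)^{1/4}.$$

*(ii) For fixed $b\ge5$ and fixed $r$, the system is estimable if and only if $n/\ln N\to\infty$.*

*(iii) For fixed $b\ge5$ and $r=N$, the system is estimable if and only if $\ln n/\ln\ln N\to\infty$.*

*The conditions remain necessary when log prices and errors have known normal laws, demands derive from a concave, linear homogeneous cost function with all inputs substitutes, and only $f_1$ or only $\eta_{11}$ is sought.*

Thus $N$ may be any power of $n$ however many factors there are, and it may be $e^{\sqrt n}$ if the number of factors is bounded.

Endogenous prices call for a restriction on the instruments. Let $Tg=E[g(x)\mid w]$.

**Identification Condition.** For each $\epsilon>0$ there is a number $K(\epsilon)$, not depending on $N$, such that

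$$|E\varphi(x)g(x)|\le\epsilon\|g\|+K(\epsilon)\|Tg\|$$

for every $g\in L^2(\mu)$ and every $\varphi$ with mean zero and Lipschitz constant one.

For a single model this is equivalent to $L^2$ completeness, the requirement that $Tg=0$ imply $g=0$.² The condition asks that completeness hold uniformly as goods are added.

The estimator is a penalized two-stage least squares of the minimax type studied by Dikkala, Lewis, Mackey, and Syrgkanis (2020). Let $\mathcal G_w(B)$ be the sieve formed from the instruments, and let $E_n$ denote a sample average. With $B=\nu^{1/8}$, take $\hat f_i=\bar y_i+\hat g_i$, where $\hat g_i$ minimizes

$$\max_{\ell\in\mathcal G_w(B)}E_n\big[2(y_i-\bar y_i-g)\ell-\ell^2\big]+\lambda E_ng^2 \tag{1}$$

over $g\in\mathcal G(B_1)$, and $\lambda=(\ln L/\ln B_1)^{1/8}$.

**Theorem 2.** *Consider the models that satisfy Assumptions 1 through 3 and the Identification Condition, with $b$ and $K$ fixed, and in which $x=X(w,u)$ for an unknown map $X$ and shocks $u$ independent of $w$. The system is estimable, starting from (1), in each of the following cases.*

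*(a) The number $r$ is fixed, the law of $w$ is regular with at most $r$ factors, $X$ has Lipschitz constant $b$ in $w$ for the sup norms, and $n/\ln N\to\infty$. Here $B_1=(\ln B)^{1/50}$.*

*(b) The number of factors is unrestricted, $x_j=X_j(w_j,u)$ with $X_j$ continuous and nondecreasing in $w_j$, and $\ln n/\ln\ln N\to\infty$. Here $B_1=B/2$.*

The shocks $u$ may depend on the demand errors in any way. Exogenous prices fall under both cases with $K\equiv b$, so neither growth condition can be weakened in general.

One might suspect that completeness must deteriorate as the number of endogenous prices grows. It need not.

**Proposition 1.** *Let $\mu$ be regular, and suppose that $x=\Psi(m(w)+S\xi)$, where $\xi$ is a standard normal vector independent of $w$. Suppose that the rows of $S$ have length at most $b$, that $\Psi$ has Lipschitz constant $b$ for the sup norms, and that $m(w)$ has a smooth positive density $e^{-W}$ with $S'(\nabla^2W)S\preceq bI$. Then the Identification Condition holds with a function $K$ that depends only on $b$.*

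For an example, let $\Sigma$ be any correlation matrix with $\Sigma\succeq I/a$. Let log unit costs $w$ have a smooth density $e^{-W}$ with $\Sigma^{-1}\preceq\nabla^2W\preceq a\Sigma^{-1}$. Let $x=w+S\xi$, where the endogenous markups $S\xi$ have covariance $SS'\preceq\Sigma$. Every requirement on prices and instruments in Theorem 2(b) is then met, with $b$ depending only on $a$.

The closest mathematical antecedent is Austin (2016). Following Friedgut (1998), he showed that under connected and locally connected product laws a sup-norm Lipschitz function is close to a function of boundedly many coordinates. Biau (2026) puts Friedgut's theorem to statistical use on the discrete cube. Those arguments rest on independence of the coordinates. Bizeul and Klartag (2025) allow log-concave designs but treat Euclidean Lipschitz functions, for which consistency requires $n$ to outgrow every power of $N$. Our main tool, Theorem 3 below, is an approximation theorem for dependent, non-normal prices in which the approximating class does not depend on their law.

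The results have limits. Convergence is in mean square, whereas El Badawi, Gallant, and Souza obtain it uniformly in $x$. We do not estimate $\sigma_{ij}=\eta_{ij}/s_j$ itself when $s_j$ tends to zero. The rate in Theorem 1(i) is logarithmic, and we do not claim that its exponent is best possible.

## 2. Structure of the Problem

When $N$ is fixed, bounded derivatives make the class of demand functions compact. The following result takes over the role of compactness when $N$ is large.

**Theorem 3.** *Let $x$ have a regular law with at most $r$ factors. If $\varphi$ has mean zero and Lipschitz constant one, then for all $B\ge e$,*

$$\inf_{g\in\mathcal G(B)}\|\varphi-g\|^2\le C\Big(\frac{\ln L}{\ln B}\Big)^{1/4}.$$

We first show that $\varphi$ is nearly determined by noisy readings of a few price indexes. We then replace it by a polynomial in those indexes, and finally expand the polynomial in boxes.

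We use the following standard facts (Brascamp and Lieb, 1976; Bakry, Gentil, and Ledoux, 2014, Ch. 3–5). Say that a density $e^{-V}$ has *curvature at least* $A$, for a positive definite matrix $A$, if $V(z)-z'Az/2$ is convex.

**(F1)** Under such a density, $\operatorname{Var}G\le E\,\nabla G'A^{-1}\nabla G$. Under surjective linear maps and the addition of independent normal vectors, the bound $A^{-1}$ transforms as a covariance matrix does.

**(F2)** If $A=I$, then $E[G^2\ln(G^2/EG^2)]\le2E|\nabla G|^2$. If also $Ez=0$ and $|v|\le1$, then $\Pr(|v'z|>a)\le2e^{-a^2/2}$.

**(F3)** Let $V$ be smooth and finite, and let $M$ be a constant positive definite matrix. The operator

$$\mathcal A_MG=-\operatorname{tr}(M\nabla^2G)+\nabla V'M\nabla G$$

is essentially self-adjoint on the smooth functions of compact support, and its quadratic form is $E\,\nabla G'M\nabla G$. On those functions, Bochner's identity holds:

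$$\|\mathcal A_MG\|^2=E\,|M^{1/2}\nabla^2G\,M^{1/2}|^2+E\,(M\nabla G)'\nabla^2V(M\nabla G).$$

Here $|\cdot|^2$ is the sum of squared entries. If $A=I$, then $\|e^{-s\mathcal A_I}G\|_{L^p}\le\|G\|$ for $p=1+e^{2s}$. Hence every $G$ in the spectral subspace $\mathcal H_k$ of $\mathcal A_I$ for the interval $[0,k]$ satisfies

$$\|G\|_{L^p}\le(p-1)^{k/2}\|G\|,\qquad p\ge2. \tag{2}$$

In Lemmas 1 and 2, $z$ and the $v_j$ are as in the Definition, and $V$ is smooth and finite.

**Lemma 1.** *Let $\omega$ be a vector field on $R^d$ with components in $\mathcal H_k$, $k\ge1$, and $E|\omega|^2\le1$. Put $\omega_j=v_j'\omega$. For $0<\tau\le1$,*

$$E\max_{j:\|\omega_j\|\le\tau}|\omega_j|\le4L^k\tau^{1/4}.$$

*Proof.* Only indices with $\|\omega_j\|\le\tau$ are considered. Taking $p=2+\ln N$ in (2) bounds the left side by $N^{1/p}p^{k/2}\tau\le ep^{k/2}\tau$. This settles the case $\ln N\le r$.

Otherwise let $\Pi$ project on the eigenvectors of $\sum_jv_jv_j'$ with eigenvalues larger than $r$. Its rank is at most $r$. Write $\omega_j=\alpha_j+\beta_j$ with $\alpha_j=v_j'\Pi\omega$, so that $\sum_j\|\beta_j\|^2\le r$.

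At most $r/\tau$ indices have $\|\beta_j\|>\sqrt\tau$. The expected maximum of $|\omega_j|$ over these is at most $(\tau^2r/\tau)^{1/2}=\sqrt{r\tau}$.

For the remaining indices, $\|\alpha_j\|\le2\sqrt\tau$. The $\alpha_j$ lie in a space of functions of dimension at most $r$. If $\{\chi_l\}$ is an orthonormal basis of that space, then $|\alpha_j|\le\|\alpha_j\|(\sum_l\chi_l^2)^{1/2}$, whence $E\max|\alpha_j|\le2\sqrt{r\tau}$. By (2) with $p=4$,

$$E\max|\beta_j|\le3^{k/2}\Big(\sum\|\beta_j\|^4\Big)^{1/4}\le3^{k/2}(r\tau)^{1/4}.$$

The three bounds add to at most $4(2+r)^k\tau^{1/4}$. □

The next lemma constructs the price indexes. For independent or normal prices one would smooth the function and use the fact that smoothing commutes, in a simple way, with differentiation. That fails for a general $V$. We smooth lightly along the indexes and heavily in all other directions, and let Bochner's identity supply the missing control.

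**Lemma 2.** *Let $F(z)=\Phi(v_1'z,\dots,v_N'z)$, where $\Phi$ is smooth with Lipschitz constant one. For $0<\gamma\le1$ put*

$$k=\gamma^{-2},\qquad\tau=\big(\gamma/(4L^k)\big)^4,\qquad\delta=\gamma\tau.$$

*There are $D\le\delta^{-2}$ orthonormal vectors, each of the form $\sum_jc_jv_j$ with $\sum_j|c_j|\le1/\delta$, such that*

$$\|F-E(F\mid Y)\|\le5\sqrt\gamma,\qquad Y=Pz+\sqrt{2\gamma}\,\xi .$$

*Here $P$ projects on the span of these vectors, and $\xi$ is standard normal on that span and independent of $z$.*

*Proof.* We have $\nabla F=\sum_ja_j(z)v_j$ with $\sum_j|a_j|\le1$, so $|\nabla F|\le1$. Put $\pi_j=E|a_j|$ and $R=\sum_j\pi_jv_jv_j'$. Take the orthonormal eigenvectors of $R$ whose eigenvalues are at least $\delta^2$. There are at most $\delta^{-2}$ of them because $\operatorname{tr}R\le1$. Such an eigenvector $q$, with eigenvalue $\theta$, equals $\sum_j(\pi_jv_j'q/\theta)v_j$. By the Cauchy–Schwarz inequality, these coefficients have absolute sum at most $\theta^{-1/2}\le1/\delta$.

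Set

$$M=\gamma P+(I-P),\qquad G=(I+\mathcal A_M)^{-1}F,\qquad\omega=(I-P)\nabla G,$$

and

$$Q=\|F-G\|^2+E\,\nabla G'M\nabla G.$$

Since $F-G=\mathcal A_MG$,

$$Q=E(F\mathcal A_MG)=E\,\nabla F'M\nabla G\le\sqrt{\gamma Q}+E\,\nabla F'\omega. \tag{3}$$

The equalities in (3) also give $Q\le\sqrt Q$, so $E|\omega|^2\le Q\le1$.

For any symmetric matrix $H$ we have $|M^{1/2}HM^{1/2}|^2\ge\gamma|(I-P)H|^2$. Bochner's identity and the convexity of $V$ therefore give

$$\gamma E|\nabla\omega|^2\le\|\mathcal A_MG\|^2\le Q.$$

The first inequality passes from functions of compact support to $G$ by essential self-adjointness.

Let $\omega^\circ$ be the componentwise projection of $\omega$ on $\mathcal H_k$. By the spectral theorem,

$$E|\omega-\omega^\circ|^2\le Q/(\gamma k)=\gamma Q. \tag{4}$$

The field $\omega^\circ$ still satisfies $P\omega^\circ=0$ and $E|\omega^\circ|^2\le1$. With $\omega_j^\circ=v_j'\omega^\circ$ it follows that

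$$\sum_j\pi_j\|\omega_j^\circ\|^2=E\,\omega^{\circ\prime}R\,\omega^\circ\le\delta^2.$$

Hence $J=\{j:\|\omega_j^\circ\|>\tau\}$ has $\sum_J\pi_j\le\delta^2/\tau^2=\gamma^2$. Because $\sum_J|a_j|\le1$,

$$E\sum_J|a_j\omega_j^\circ|\le E\Big(|\omega^\circ|\sum_J|a_j|\Big)\le\Big(\sum_J\pi_j\Big)^{1/2}\le\gamma.$$

By Lemma 1, the indices outside $J$ contribute at most $4L^k\tau^{1/4}=\gamma$. Thus $E\,\nabla F'\omega^\circ\le2\gamma$. With (3) and (4) this yields $Q\le2\sqrt{\gamma Q}+2\gamma$, and so $Q\le8\gamma$.

Given $Y$, the law of $z$ has curvature at least $I+P/(2\gamma)$, a matrix whose inverse is at most $2M$. By (F1), $E\operatorname{Var}(G\mid Y)\le2E\,\nabla G'M\nabla G$. Consequently

$$\|F-E(F\mid Y)\|\le\|F-G\|+\|G-E(G\mid Y)\|\le\sqrt{3Q}\le5\sqrt\gamma.\qquad\square$$

The following lemma is not new. It is a form of the heat flow argument for polynomial approximation under strongly log-concave laws due to Bizeul and Klartag; see Bizeul (2027) and Appendix H of *Learning a Distribution* (2026). We prove the version that we need from identities of Klartag and Putterman (2021).

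**Lemma 3.** *Let $U$ have mean zero and curvature at least $I/2$. Let $g(U)$ be square integrable and orthogonal to all polynomials in $U$ of degree at most $m$. If $\xi$ is standard normal and independent of $U$, then for $s>0$,*

$$\|E[g(U)\mid U+\sqrt s\,\xi]\|^2\le(1+s/2)^{-m-1}\|g\|^2.$$

*Proof.* By truncating $g$ and subtracting its polynomial projection, we may assume that $g\ne0$ has polynomial growth. Let $e^{-W_s}$ be the density of $U+\sqrt s\,\xi$, and let $g_s$ be the conditional expectation. Put $a(s)=Eg_s^2$ and $a_1(s)=E|\nabla g_s|^2$. Normal convolution is injective, so $a>0$. Proposition 2.3 and equations (32) and (33) of Klartag and Putterman give

$$a'=-a_1,\qquad a_1'=-E(\Delta g_s-\nabla W_s'\nabla g_s)^2-E\,\nabla g_s'\nabla^2W_s\nabla g_s .$$

The first expectation is at least $a_1^2/a$, by integration by parts and the Cauchy–Schwarz inequality. The second is at least $a_1/(2+s)$, by (F1). It follows that

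$$\theta(s)=\frac{(2+s)a_1(s)}{a(s)}=-\frac{d\ln a(s)}{d\ln(2+s)}$$

is nonincreasing.

By Jensen's inequality, $e^{-W_s}$ is at least $e^{-E|U|^2/(2s)}$ times the $N(0,sI)$ density. Using this bound in the denominator of $g_s^2e^{-W_s}$ and integrating, we get

$$a(s)\le e^{E|U|^2/(2s)}\,E\big[g(U)g(\tilde U)e^{U'\tilde U/s}\big],$$

where $\tilde U$ is an independent copy of $U$. The Taylor terms of the exponential through order $m$ have expectation zero, and $U$ has sub-Gaussian tails. Hence $a(s)=O(s^{-m-1})$ as $s\to\infty$.

A nonincreasing $\theta$ is compatible with this decay only if $\theta\ge m+1$ everywhere. Therefore $(2+s)^{m+1}a(s)$ is nonincreasing. Since $a\le\|g\|^2$, the lemma follows. □

*Proof of Theorem 3.* Center $z$, absorbing the shift in the $\psi_j$. Put $\zeta_j=v_j'z$ and $F=\varphi(x)/b$. Then $F$ is a function of $\zeta$ with Lipschitz constant one, and $\|F\|\le1$ by (F1). Fix $0<\gamma\le1$, take $\delta$ from Lemma 2, and put $m=\lceil3\gamma^{-2}\rceil$. Note that

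$$m\le\ln(1/\delta)\le C\gamma^{-2}\ln L. \tag{5}$$

We claim that some polynomial $q$ of degree at most $m$, with coefficients of absolute sum at most $\delta^{-4m}$, satisfies

$$\|F-q(\zeta)\|\le6\sqrt\gamma. \tag{6}$$

These polynomials form a compact set. We may therefore mollify $F$ as a function of $\zeta$, replace $z$ by $(z+\epsilon\xi)/\sqrt{1+\epsilon^2}$, recenter $F$, and pass to the limit. So assume that Lemma 2 applies. If $D=0$, take $q=0$.

Otherwise write $U=Pz+\sqrt\gamma\,\xi_1$ and $Y=U+\sqrt\gamma\,\xi_2$, with $\xi_1$ and $\xi_2$ independent standard normal vectors on the range of $P$. Let $p(U)$ be the projection of $F$ on the polynomials in $U$ of degree at most $m$, and put $Z=F-p(U)$. Lemma 3 applies to $E(Z\mid U)$, so

$$\|Z\|^2=E[(F-E(F\mid Y))Z]+E[F\,E(Z\mid Y)]\le\big[5\sqrt\gamma+(1+\gamma/2)^{-(m+1)/2}\big]\|Z\|.$$

Since $\ln(1+\gamma/2)\ge\gamma/3$, this gives $\|Z\|\le6\sqrt\gamma$. Put $\bar p(u)=Ep(u+\sqrt\gamma\,\xi_1)$. Conditioning on $z$ gives $\|F-\bar p(Pz)\|\le6\sqrt\gamma$.

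Next we bound the coefficients. Because $E|Pz|^2\le D$ and $Ep(U)^2\le1$, some $u_0$ satisfies

$$|u_0|^2/D+Ep(u_0+\sqrt\gamma\,\xi_1)^2\le2.$$

Expand $p(u_0+\sqrt\gamma\,\cdot)$ in Hermite polynomials $H_\alpha$, using the vectors of Lemma 2 as coordinate axes. The identity $EH_\alpha(u+\xi_1)=u^\alpha$ gives

$$\bar p(u)=\sum_{|\alpha|\le m}\frac{c_\alpha}{\sqrt{\alpha!}}\Big(\frac{u-u_0}{\sqrt\gamma}\Big)^\alpha,\qquad\sum c_\alpha^2\le2.$$

There are at most $(D+1)^m$ terms. Each coordinate of $(Pz-u_0)/\sqrt\gamma$ is affine in $\zeta$, with coefficients of absolute sum at most $3/(\delta\sqrt\gamma)\le\delta^{-2}$. Hence $\bar p(Pz)=q(\zeta)$, where the coefficients of $q$ have absolute sum at most $\sqrt2(D+1)^{m/2}\delta^{-2m}\le\delta^{-4m}$. This proves the claim.

Now clip each $\zeta_j$ at $\pm1/\delta$. By (F2) and Hölder's inequality, a monomial of degree at most $m$ changes in norm by at most

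$$(C\sqrt m)^m\big(2me^{-1/(2\delta^2)}\big)^{1/4}.$$

By (5), $q(\zeta)$ therefore changes by at most $\exp\{C\ln^2(1/\delta)-\delta^{-2}/8\}\le C\delta$. The clipped variable equals

$$\frac1\delta-\int_{-1/\delta}^{1/\delta}1\{x_j\le\psi_j(a)\}\,da .$$

This is a uniform limit of combinations of boxes of order one with coefficients of absolute sum $3/\delta$. Multiplying out, we find that $\varphi=bF$ is within $C\sqrt\gamma$ of $\mathcal G(b\delta^{-6m})$.

By (5), $\ln(b\delta^{-6m})\le C_0\gamma^{-4}\ln L$ for a constant $C_0$ depending only on $b$. Take $\gamma=(C_0\ln L/\ln B)^{1/4}$ if this is at most one. Otherwise take $g=0$ and use $\|\varphi\|\le b$. □

One further fact is needed to estimate a whole row of elasticities. A price could matter greatly on a rare event, with a different price mattering at each $x$. Our assumptions exclude this.

**Lemma 4.** *Let Assumptions 2 and 3 hold. Fix $i$ and put $\pi_j=E|\eta_{ij}|$. There is a bounded nondecreasing function $\Omega$, depending only on $b$, with $\Omega(0+)=0$ and*

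$$\sum_{j:\pi_j\le\delta}\|\eta_{ij}\|^2\le\Omega(\delta).$$

*Proof.* The sum is at most $b^2$. Let $\delta<a\le1$, and let $d_j$ be the difference quotient of $f_i$ in coordinate $j$ with step $a/b$. Then $|d_j-\eta_{ij}|\le a$ on the support of $\mu$.

Put $g_j=(|d_j|-2a)_+$ and $p_j=\Pr(g_j\ne0)$. Since $g_j\ne0$ implies $|\eta_{ij}|>a$, we have $p_j\le\pi_j/a$ and $\sum_jp_j\le b/a$. As a function of $z$, $g_j$ has gradient of length at most $2b^3/a$, and this gradient vanishes almost everywhere on $\{g_j=0\}$. Jensen's inequality and (F2) give

$$\|g_j\|^2\ln(1/p_j)\le E[g_j^2\ln(g_j^2/Eg_j^2)]\le8b^6p_j/a^2.$$

Also $|\eta_{ij}|\le g_j+3a$, which implies $\eta_{ij}^2\le g_j^2+6a|\eta_{ij}|$. The sum in the lemma is thus at most

$$6ab+\frac{8b^7}{a^3\ln(a/\delta)}.$$

Let $\delta\to0$ and then $a\to0$. □

## 3. Uniform Consistency in Mean Square

We drop the index $i$, since all bounds are uniform in it. Adding a constant to $f$ adds the same constant to $\hat f$, so we may assume $Ef=0$. Then $\|f\|\le b^2$, $\|y\|\le C$, and $E\bar y^2\le C/n$.

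Boxes of order $m$ in the $2N$ coordinates of $(x,w)$ pick out at most $(2N(v+1)+1)^m$ subsets from any $v$ points. Their Vapnik–Chervonenkis dimension is therefore at most $Cm^2\ln N$. The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives

$$E\sup_A|(E_n-E)(Z1_A)|\le C\|Z\|\,m/\sqrt\nu$$

for $Z=1$ and for $Z=y$. The intersection of two boxes of order $\ln B$ is a box of order $2\ln B$. Take $B=\nu^{1/8}$ and $\lambda\le1$. The least squares criterion $E_n[g^2-2(y-\bar y)g]$ and the criterion (1) then differ from their population versions, uniformly over the sieves, by a variable $\Delta_n$ with

$$E\Delta_n\le CB^2\ln B/\sqrt\nu\le C\nu^{-1/5}. \tag{7}$$

*Proof of Theorem 1(i).* The population criterion is $\|g-f\|^2-\|f\|^2$. Hence

$$\|\hat g-f\|^2\le\inf_{g\in\mathcal G(B)}\|g-f\|^2+2\Delta_n.$$

Apply (7) and Theorem 3. Rescaling the latter to Lipschitz constant $b$ only changes $C$. □

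**Lemma 5.** *Let Assumptions 1 through 3 hold and let $\nu\to\infty$. Suppose that an estimator computed from the first half of the sample satisfies $E\|\hat f-f\|^2\le\rho_n$ for every equation and every model in a class, where $0<\rho_n\to0$. Then the system is estimable over that class.*

*Proof.* Let $\iota_j$ be the $j$th unit vector and $h=\rho_n^{1/3}$, which is eventually at most $1/b$. Let $\tilde\eta_j(x)$ be $[\hat f(x+h\iota_j)-\hat f(x)]/h$, clipped at $\pm b$. With $g=\hat f-f$, on the support of $\mu$,

$$|\tilde\eta_j-\eta_j|\le bh+|g(x)|/h+\min\{2b,\ |g(x+h\iota_j)|/h\}.$$

By Assumption 3, the mean square of the last term is at most $\|g\|^2/h^2+4b^3h$. Thus $\alpha=\max_j\|\tilde\eta_j-\eta_j\|$ satisfies $E\alpha^2\le C\rho_n^{1/3}$.

Let $\hat\pi_j$ be the average of $|\tilde\eta_j|$ over the second half of the sample, and put $\beta=\max_j|\hat\pi_j-\pi_j|$, with $\pi_j$ as in Lemma 4. Hoeffding's inequality gives $E\beta\le E\alpha+C\nu^{-1/2}\to0$.

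Put $J=\lceil\rho_n^{-1/6}\rceil$. Set $\hat\eta_j=\tilde\eta_j$ for the $\min(J,N)$ indices with the largest $\hat\pi_j$, and $\hat\eta_j=0$ for the rest. If any index is discarded, some retained index has $\pi_j\le b/J$. Every discarded index therefore has $\pi_j\le b/J+2\beta$. By Lemma 4,

$$\sum_j\|\hat\eta_j-\eta_j\|^2\le J\alpha^2+\Omega(b/J+2\beta).$$

The expectation of the right side tends to zero uniformly over the class. □

Each growth condition in Theorem 1 implies $\ln\nu/\ln L\to\infty$ in its own case. Part (i) and Lemma 5 therefore prove sufficiency in (ii) and (iii).

*Proof of Theorem 2.* In both cases $\lambda\to0$. By Theorem 3, some $g^\circ\in\mathcal G(B_1)$ has $\|g^\circ-f\|^2\le C\lambda^2$. By (7), $E\Delta_n/\lambda\to0$. The population version of the maximum in (1) is

$$J(g)=\|T(f-g)\|^2-\operatorname{dist}^2\big(T(f-g),\mathcal G_w(B)\big),$$

and $0\le J(g)\le\|f-g\|^2$. Comparing $\hat g$ with $g^\circ$ gives

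$$J(\hat g)+\lambda\|\hat g\|^2\le C\lambda^2+\lambda\|g^\circ\|^2+2\Delta_n.$$

Hence

$$EJ(\hat g)\to0,\qquad E\|\hat g\|^2\le\|f\|^2+o(1). \tag{8}$$

We next show that

$$\sup_{g\in\mathcal G(B_1)}\operatorname{dist}\big(T(f-g),\mathcal G_w(B)\big)\to0. \tag{9}$$

In case (a), replace each $1_A$ in $g$ by $(1-\operatorname{dist}_\infty(x,A)/h)_+$, with $h=B_1^{-4}$, and call the result $\tilde g$. Assumption 3 implies that any one coordinate falls in a given interval of length $h$ with probability at most $bh$. So

$$\|g-\tilde g\|\le B_1(bh\ln B_1)^{1/2}\to0.$$

The function $\tilde g$ has Lipschitz constant $B_1^5$. Since $u$ is independent of $w$, the function $T(f-\tilde g)$ has Lipschitz constant $\Lambda=b(b+B_1^5)$. Its mean is at most $B_1$ in absolute value. Center it, divide by $\Lambda$, and apply Theorem 3 to the law of $w$ with budget $B/(2\Lambda)$. Its squared distance from $\mathcal G_w(B)$ is then at most

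$$C\Lambda^2\Big(\frac{\ln L}{\ln(B/(2\Lambda))}\Big)^{1/4}=O\big((\ln B)^{1/5-1/4}\big).$$

This proves (9) in case (a).

In case (b), for each $u$ the preimage of a box under $X(\cdot,u)$ is either empty or a box of the same order. Averaging over $u$ shows that $T(g^\circ-g)$ lies in the closure of the convex set $\mathcal G_w(B)$. The supremum in (9) is therefore at most $\|f-g^\circ\|$, which tends to zero.

By (8) and (9), $E\|T(f-\hat g)\|^2\to0$, while $E\|f-\hat g\|^2$ stays bounded. The Identification Condition, applied to $f/b$, gives

$$\|\hat g-f\|^2=\|\hat g\|^2-\|f\|^2+2\int f(f-\hat g)\,d\mu\le\|\hat g\|^2-\|f\|^2+2b\epsilon\|f-\hat g\|+2bK(\epsilon)\|T(f-\hat g)\|.$$

Take expectations, let $n\to\infty$, and then let $\epsilon\to0$. Every bound is uniform over the class, so Lemma 5 completes the proof. □

*Proof of Proposition 1.* Write $a=m(w)$ and $\Phi=\varphi\circ\Psi$. By (F1), $\|\Phi\|\le b$. It suffices to prove the required inequality with $g(x)$ replaced by $H(a+S\xi)$, where $H$ is smooth with compact support and $\|H\|=1$. The general case follows by density and scaling.

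Put $G(a)=EH(a+S\xi)$, the expectation being over $\xi$. Let $\partial$ denote differentiation along the columns of $S$, and put $A_k=E|\partial^kG(a)|^2$. Then $A_0=\|E(H\mid w)\|^2$. Expand $H(a+S\xi)$ in Hermite polynomials in $\xi$. Its component of degree $k$ has squared norm $A_k/k!$, so $A_k\le k!$.

For a smooth $\chi$ of compact support, put $\mathcal A\chi=-\partial\cdot\partial\chi+\partial W\cdot\partial\chi$. Integration by parts gives $E|\partial\chi|^2=E(\chi\mathcal A\chi)$ and

$$\|\mathcal A\chi\|^2=E|\partial^2\chi|^2+E\,\partial\chi'(S'\nabla^2W\,S)\partial\chi.$$

Consequently

$$(E|\partial\chi|^2)^2\le E\chi^2\,\big(E|\partial^2\chi|^2+bE|\partial\chi|^2\big).$$

A cutoff extends this inequality to bounded smooth functions with bounded derivatives. Apply it to each component of $\partial^{k-1}G$, take square roots, and sum. The Cauchy–Schwarz inequality yields

$$A_k^2\le A_{k-1}(A_{k+1}+bA_k)\le(1+b)(k+1)!\,A_{k-1}.$$

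Thus each $A_k$ tends to zero with $A_0$, at a rate that does not involve $N$.

Given $a$, the function $\Phi(a+S\xi)$ has gradient in $\xi$ of length at most $b^2$. Its Hermite components of degree above $l$ therefore have total norm at most $b^2/\sqrt l$. It follows that

$$|E\Phi H|\le b\Big(\sum_{k\le l}A_k/k!\Big)^{1/2}+b^2/\sqrt l.$$

Choose $l$, and then $\delta>0$, so that the right side is at most $\epsilon$ whenever $A_0\le\delta^2$. When $A_0>\delta^2$, use $|E\Phi H|\le b$. The condition holds with $K(\epsilon)=b/\delta$. □

## 4. Necessity of the Growth Conditions

It remains to prove the negative assertions of Theorem 1. Slutsky symmetry lets one equation reveal information about another, so the examples must be complete cost functions.

Call a smooth function $\varphi(x_2,\dots,x_N)$ an *index* if:

- it is nondecreasing in each argument;
- it increases by $a$ when every argument does;
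- its derivatives of orders one through three are bounded;
- $|\partial^2\varphi/\partial x_j^2|\le1$ for every $j$.

Let $\bar x$ be the average of $x_2,\dots,x_N$, and put $H(u)=\int_0^ue^{-\arctan s}ds$. For small $\tau>0$, define a cost function by

$$\ln c=\bar x+\tau H(u),\qquad u=x_1-\varphi .$$

It is linear homogeneous. Its shares

$$s_1=\tau H'(u),\qquad s_j=\frac1{N-1}-\tau H'(u)\frac{\partial\varphi}{\partial x_j}\quad(j\ge2)$$

are positive, and $f_i=\ln s_i+\ln c-x_i$. In particular,

$$f_1=\ln\tau-\arctan u+\ln c-x_1,\qquad\eta_{11}=s_1-1-\frac1{1+u^2},\qquad\eta_{1j}=s_j+\frac{\partial\varphi/\partial x_j}{1+u^2}\quad(j\ge2).$$

Thus $\eta_{1j}>0$, and $\eta_{j1}>0$ by symmetry. For distinct $i,j\ge2$ we have $\eta_{ij}=1/(N-1)+O(\tau)>0$, uniformly in $x$. The symmetric matrix $(s_i\eta_{ij})$ has positive off-diagonal entries and zero row sums, so it is negative semidefinite. Hence $c$ is concave in prices, and all inputs are substitutes.

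For small $\tau$, the absolute row sums $2|\eta_{ii}|$ are at most $4$, and $|(\partial/\partial x_j)\eta_{ij}|\le3$. Assumption 2 therefore holds with $b=5$.

Let the errors be independent standard normal variables, and let $x_1$ be standard normal and independent of the other prices. Consider a finite family of indexes for which

$$\rho(\varphi,\tilde\varphi)=E\big[(\varphi-\tilde\varphi)^2\,1\{|\varphi|,|\tilde\varphi|\le2\}\big]$$

is positive for all distinct pairs. Choose one $\tau$ for the whole family, as small as we please given $N$. Two facts then hold.

First, the Kullback–Leibler divergence between two samples is at most $n\|\varphi-\tilde\varphi\|^2$. Indeed it equals $\frac n2\sum_i\|f_i-\tilde f_i\|^2$, and as $\tau\to0$ only the arctangent term in $f_1$ contributes.

Second, $\|f_1-\tilde f_1\|^2$ and $\|\eta_{11}-\tilde\eta_{11}\|^2$ are both at least $c_0\rho(\varphi,\tilde\varphi)$, for an absolute constant $c_0>0$. To see this, consider the maps $a\mapsto\arctan(x_1-a)$ and $a\mapsto[1+(x_1-a)^2]^{-1}$ from $[-2,2]$ into $L^2$. They are continuously differentiable and injective with nonzero derivative, so they have Lipschitz inverses.

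By Fano's inequality, the risk for $f_1$ and the risk for $\eta_{11}$ stay away from zero if we can find $M\to\infty$ indexes such that, for distinct pairs,

$$\rho(\varphi,\tilde\varphi)\ \text{is bounded away from zero},\qquad n\|\varphi-\tilde\varphi\|^2\le\tfrac13\ln M. \tag{10}$$

*Necessity in Theorem 1(ii).* Suppose that $n\le A\ln N$ along a subsequence, so that $N\to\infty$ along it. Let $x$ be standard normal, which satisfies Assumption 3 with $r=1$. Take

$$\varphi_j=\theta x_j+(1-\theta)x_2,\qquad j=3,\dots,N,$$

with $0<\theta<1$ and $2A\theta^2\le1/4$. Distinct members have $\|\varphi_j-\varphi_l\|^2=2\theta^2$. Restricting to the event $|x_2|,|x_j|,|x_l|\le2$ shows that $\rho$ is at least a constant times $\theta^2$. So (10) holds. □

*Necessity in Theorem 1(iii).* Suppose that $n\le(\ln N)^{k-1}$ along a subsequence, for a fixed integer $k$. Put $d=\lfloor\log_{25}(N-1)\rfloor$, which tends to infinity.

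Choose at most $5^d$ unit vectors $v_a\in R^d$ with $\max_av_a'z\ge|z|/2$ for all $z$. Assign to each $a$ its own group of $5^d$ goods, not including good 1, with log prices

$$x_j=(v_a'z+\xi_j)/\sqrt2 .$$

Here $z$ and the $\xi_j$ are independent and standard normal. All other log prices are independent standard normal variables. Every conditional variance is at least $1/2$, so Assumption 3 holds with $r=N$.

Let $\bar x_a$ be the average log price in group $a$. Given a function $g$ on $R^d$ with $|g|\le1/3$ and $|\nabla g|\le1/3$, put

$$\varphi_g=\inf_{z'\in R^d}\Big[g(z')+\max_a\big(\bar x_a-v_a'z'/\sqrt2\big)\Big].$$

This function is nondecreasing and commutes with the addition of a constant to all prices, so it has Lipschitz constant one. It equals $g(z)$ when every $\bar x_a$ equals $v_a'z/\sqrt2$.

Convolve $\varphi_g$ in the variables $\bar x_a$ with a smooth product kernel of width $1/d$. Then $|\partial^2\varphi_g/\partial x_j^2|=O(d\,25^{-d})$, so the result is an index for large $d$. Moreover, uniformly in $g$,

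$$\|\varphi_g-g(z)\|\le1/d+\big\|\max_a|\bar\xi_a|\big\|\to0. \tag{11}$$

We need many separated functions $g$. Following the idea of the entropy bound of Bizeul and Klartag (2025), we clip and smooth multilinear polynomials. Let $D=\binom dk$. For a sign vector $\epsilon$ indexed by the $k$-element subsets $S$ of $\{1,\dots,d\}$, put

$$p_\epsilon=D^{-1/2}\sum_S\epsilon_S\chi_S,\qquad\chi_S(z)=\prod_{l\in S}\operatorname{sign}z_l.$$

Bonami's inequality gives $Ep_\epsilon^4\le9^k$. Clipping $p_\epsilon$ at $\pm A$ therefore changes it in norm by at most $3^k/A$. Call the clipped function $\bar p_\epsilon$.

The operator $\mathcal Pp(z)=Ep((z+\xi)/\sqrt2)$, with $\xi$ standard normal, is a contraction on $L^2$ and satisfies $|\nabla\mathcal Pp|\le\sup|p|$. The functions $\mathcal P\chi_S$ are orthogonal with common norm $\kappa^k$, where $\kappa>0$ is an absolute constant. Take

$$A=4(3/\kappa)^k,\qquad g_\epsilon=\mathcal P\bar p_\epsilon/(3A).$$

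Then $|g_\epsilon|\le1/3$ and $|\nabla g_\epsilon|\le1/3$.

By the Varshamov–Gilbert bound, there are $M\ge e^{D/8}$ sign vectors that differ pairwise in at least $D/4$ places. For any two of them,

$$\|g_\epsilon-g_{\tilde\epsilon}\|\ge\frac{\kappa^k-2\cdot3^k/A}{3A}=\frac{\kappa^k}{6A}.$$

By (11), the corresponding indexes have $\rho$ bounded away from zero and squared distances at most one when $d$ is large. Finally, $D$ is of order $(\ln N)^k$, so $n/\ln M\to0$. Thus (10) holds. □

## Footnotes

1. The fitted values form a polytope, so the minimum is attained, both here and in (1). Any measurable choice of minimizer will do. We make no claim about the cost of computing it.

2. If the condition holds and $Tg=0$, then $g$ is orthogonal to the constants and to all Lipschitz functions, so $g=0$. Conversely, suppose that it fails for some $\epsilon$. Then there are $g_l$ of unit norm with $Tg_l\to0$, and centered $\varphi_l$ with Lipschitz constant one, such that $|E\varphi_lg_l|>\epsilon$. Completeness would force $g_l\to0$ weakly. That is impossible, because the $\varphi_l$ lie in a compact subset of $L^2(\mu)$.
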